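\documentclass[onecolumn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\soft}{\mathbb{S}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\reg}{\mathbf{Reg}^d_T}
\newcommand{\xs}{x^{\star}}
\newcommand{\zs}{z^{\star}}
\newcommand{\ws}{w^{\star}}
\newcommand{\gs}{g^{\star}}
\newcommand{\Xs}{X^{\star}}
\newcommand{\Dx}{\Delta^{\star}_{x_t}}
\newcommand{\Dz}{\Delta^{\star}_{z_t}}
\newcommand{\Dw}{\Delta^{\star}_{w_t}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\title{\Large\bf A short dynamic regret analysis for centralized and\\
distributed sparse time-varying optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In sparse time-varying optimization, an online algorithm must follow the
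minimizers of a sequence of $\ell_1$-regularized costs. For strongly convex
quadratic costs, Fosson bounded the dynamic regret of online Douglas-Rachford
splitting by path lengths and squared path lengths. We give a short,
self-contained proof of this theorem. In a suitable variable, the tracking error
is at most a weighted average of the previous error and of the rescaled drift of
the optimum. The loss is bounded by a convex function of the error, so one
application of Jensen's inequality bounds the regret. No convergence theorem for
splitting methods is invoked, and neither the iterates nor the minimizers need
to be bounded. The same argument gives the companion theorem for distributed
online soft thresholding.
\end{abstract}

\section{Introduction}
In dynamic compressed sensing, recursive identification and predictive control,
new data often arrive before the current optimization problem has been solved.
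An online algorithm therefore runs a few iterations on each cost $f_t$ and moves
on. Its quality is measured by the \emph{dynamic regret}, the total excess loss
with respect to the sequence of minimizers.

For strongly convex costs, the basic scheme of analysis is that of \cite{mok16}:
a contraction gives a recursion for the tracking error, and summing the
recursion gives the path length. If the costs are Lipschitz, this bounds the
regret. A quadratic cost with an $\ell_1$ term, however, is neither Lipschitz
nor smooth on $\R^n$. Its excess loss can grow linearly near the minimizer, and
it grows quadratically far from it. For this reason, the recursion is analyzed a
second time in \cite{dix19}, to bound the errors uniformly, and in
\cite{fos18,fos21}, to bound the sum of their squares.

The main theorem of Fosson \cite[Theorem 1]{fos21} is a regret bound for online
Douglas-Rachford splitting (O-DR).\footnote{Statement numbers and comments on
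\cite{fos21,dix19,aja20} refer to the arXiv versions.} Its proof imports the
linear convergence theorem of \cite{gis17}, sums the errors, sums their squares,
controls a cross term through the first sum and the boundedness of the
minimizers, and then merges the estimates.

Our purpose is to prove this theorem more simply, by means of two observations.
First, O-DR is best described by the reflected variable $w=2x-z$. In this
variable a whole round is a contraction, as one sees by subtracting two linear
equations. Second, there is no need to sum the errors or their squares. The
error recursion is a convex combination, so it passes directly to the bound on
the loss. This removes the external convergence theorem, the second analysis of
the recursion, and the boundedness assumption that served it. For the
distributed algorithm O-DISTA \cite[Theorem 2]{fos21}, it also removes the
surrogate functional and the estimates on the variation of the costs. The change
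of variable moreover repairs a step of \cite{fos21} that does not hold for O-DR
as written.

Section \ref{sec:ps} fixes the problem and compares the existing arguments.
Sections \ref{sec:dr} and \ref{sec:dr_reg} contain O-DR and the proof of the
main theorem. Sections \ref{sec:dista} and \ref{sec:dista_reg} do the same for
O-DISTA. Section \ref{sec:ex} tests the constants on two examples, and Section
\ref{sec:concl} concludes.

\section{Problem statement}\label{sec:ps}
Given $\lambda>0$, the costs are
\begin{equation}\label{problem}
f_t(x):=\tfrac12x^\top Q_tx+\phi_t^\top x+\lambda\|x\|_1,
\qquad x\in\R^n,\quad t=0,\dots,T,
\end{equation}
with $Q_t$ symmetric positive definite. We write $\|\cdot\|$ for the Euclidean
and spectral norms. Soft thresholding,
$\soft_\lambda[s]:=\mathrm{sign}(s)\max(|s|-\lambda,0)$, acts on vectors
componentwise and is $1$-Lipschitz.

Let $\xs_t$ be the minimizer of $f_t$, and let $\gs_t:=Q_t\xs_t+\phi_t$. The
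optimality condition says that $\gs_{t,i}=-\lambda\,\mathrm{sign}(\xs_{t,i})$ if
$\xs_{t,i}\neq0$, and $|\gs_{t,i}|\le\lambda$ otherwise. Hence
\begin{equation}\label{opt}
\|\gs_t\|\le\lambda\sqrt n
\qquad\text{and}\qquad
\xs_t=\soft_{\gamma\lambda}[\xs_t-\gamma\gs_t]\quad\text{for all }\gamma>0.
\end{equation}

\subsection{Performance metric: dynamic regret}
The learner chooses $x_t$ before seeing $f_t$, and its dynamic regret is
\[
\reg:=\sum_{t=1}^T\big(f_t(x_t)-f_t(\xs_t)\big).
\]
Let $L:=2\lambda\sqrt n$. Expanding the quadratic and using \eqref{opt}, we have
for all $e\in\R^n$
\begin{equation}\label{loss}
f_t(\xs_t+e)-f_t(\xs_t)
\le e^\top\gs_t+\tfrac12e^\top Q_te+\lambda\|e\|_1
\le L\|e\|+\tfrac12\|Q_t\|\,\|e\|^2 .
\end{equation}

\subsection{Summary of previous literature on regret analysis}
Table \ref{tab} lists the closest proofs. In \cite{mok16} and
\cite[Theorem 3]{aja20}, bounded gradients or subgradients are assumed, which
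excludes \eqref{problem} on $\R^n$. In \cite[Lemma 3]{dix19}, such a bound is
derived along the trajectory of the proximal gradient method, provided the
minimizers move by bounded steps. As in \eqref{loss}, twice the Lipschitz
constant of the regularizer appears there. In \cite{jak25}, gradient bounds are
avoided for smooth constrained problems, by certifying the regret with a
semidefinite program.

\begin{table}[ht]
\centering\small
\caption{What each proof estimates after the contraction step, and what it
assumes to be bounded besides the curvature.}\label{tab}
\begin{tabular}{|c|l|p{4.1cm}|p{2.9cm}|}
\hline
 & Algorithm & Estimates & Assumed bounded\\ \hline
\cite{mok16} & gradient & sum of errors & gradients\\ \hline
\cite{dix19} & prox.\ gradient & sum of errors; uniform bound on errors and
subgradients & steps of $\xs_t$\\ \hline
\cite{aja20} & prox.\ gradient & sum of errors & subgradients\\ \hline
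\cite{fos21} & O-DR & sum of errors; sum of squared errors & $\phi_t$, hence
$\xs_t$\\ \hline
\cite{fos21} & O-DISTA & both sums; surrogate descent; variation of the costs &
steps of the data; $\xs_t$ if the matrices vary\\ \hline
Here & both & one convex sum (Lemma \ref{lem:avg}) & nothing\\ \hline
\end{tabular}
\end{table}

\section{O-DR: Online Douglas-Rachford splitting}\label{sec:dr}
Algorithm \ref{alg:dr} restates \cite[Algorithm 3]{fos21}. Each round consists
of $r\ge1$ splitting iterations, in Peaceman-Rachford form with unit step.

\begin{algorithm}[ht]
\caption{O-DR}\label{alg:dr}
\begin{algorithmic}[1]
\State $x_0=z_0=0$
\For{$t=0,\dots,T$}
\State play $x_t$, receive $Q_t,\phi_t$, and set $(x,z)\gets(x_t,z_t)$
\For{$h=1,\dots,r$}
\State $z\gets z+2\big(\soft_\lambda[2x-z]-x\big)$
\State $x\gets(I+Q_t)^{-1}(z-\phi_t)$
\EndFor
\State $(x_{t+1},z_{t+1})\gets(x,z)$
\EndFor
\end{algorithmic}
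\end{algorithm}

Put $w:=2x-z$ and $R(w):=2\soft_\lambda[w]-w$. With primes denoting updated
values, an inner iteration reads
\begin{equation}\label{step}
(I+Q_t)x'+\phi_t=z'=R(w),\qquad (I-Q_t)x'-\phi_t=w'.
\end{equation}
We set $w_t:=2x_t-z_t$ and
\[
\zs_t:=\xs_t+\gs_t,\qquad \ws_t:=2\xs_t-\zs_t=\xs_t-\gs_t .
\]
By \eqref{opt}, $R(\ws_t)=\zs_t$, so $(\xs_t,\zs_t,\ws_t)$ is a fixed point of
\eqref{step}. Its drift is measured by
\[
\Dx:=\|\xs_t-\xs_{t-1}\|,\quad
\Dz:=\|\zs_t-\zs_{t-1}\|,\quad
\Dw:=\|\ws_t-\ws_{t-1}\|
\]
for $t\ge1$, and we let $\Delta^\star_{w_0}:=\|\ws_0\|$.

\subsection{Related literature}
The splitting goes back to \cite{lio79}. The factor $\delta$ below is that of
\cite{gis17}, and so is the principle of composing a nonexpansive reflection
with a contractive one. For \eqref{problem} both properties can be checked by
hand. Passing from $z$ to $w$ exchanges the order of the two reflections, an
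operation studied in \cite{bau16} for static problems. Tracking bounds for
time-varying splitting methods are given in \cite{sim17,bas19}. The regret
analysis of O-DR is reviewed in the survey \cite{bal26}. We know of no proof of
it other than that of \cite{fos21}.

\section{Dynamic regret analysis for O-DR}\label{sec:dr_reg}
The analysis rests on a single hypothesis.

\begin{assumption}\label{ass:curv}
There are $0<\sigma\le\beta$ such that $\sigma I\preceq Q_t\preceq\beta I$ for
all $t$.
\end{assumption}

These are the bounds that define, in \cite{fos21}, the contraction factor
\[
\delta:=\max\Big(\frac{1-\sigma}{1+\sigma},\frac{\beta-1}{\beta+1}\Big)
=\max_{\sigma\le\mu\le\beta}\frac{|1-\mu|}{1+\mu}<1
\]
used for all rounds. We do not need the additional bound on $\phi_t$ of
\cite[Assumption 1]{fos21}. Let $\kappa:=\delta^{r-1}/(1+\sigma)$, with $0^0=1$.

\begin{proposition}\label{prop:contr}
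Under Assumption \ref{ass:curv}, every round of O-DR satisfies
\[
\|w_{t+1}-\ws_t\|\le\delta^r\|w_t-\ws_t\|,
\qquad
\|x_{t+1}-\xs_t\|\le\kappa\|w_t-\ws_t\|.
\]
\end{proposition}
\begin{proof}
In each coordinate, $R$ is continuous and piecewise linear with slopes $\pm1$,
so it is $1$-Lipschitz. Subtracting the fixed point from \eqref{step}, with
$e:=x'-\xs_t$, gives
\[
\|(I+Q_t)e\|=\|z'-\zs_t\|\le\|w-\ws_t\|,\qquad (I-Q_t)e=w'-\ws_t .
\]
In an orthonormal eigenbasis of $Q_t$ we see that
$\|(I-Q_t)e\|\le\delta\|(I+Q_t)e\|$ and $(1+\sigma)\|e\|\le\|(I+Q_t)e\|$. Thus
\[
\|w'-\ws_t\|\le\delta\|w-\ws_t\|,\qquad
\|x'-\xs_t\|\le\frac{\|w-\ws_t\|}{1+\sigma}.
\]
Use the first inequality $r$ times for the first claim. For the second claim,
use it $r-1$ times and finish with the second inequality.
\end{proof}

The same inequalities show that $(\xs_t,\zs_t)$ is the limit of the inner
iteration, which is how this pair is defined in \cite{fos21}. Next, we show that
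a contraction controls any convex measure of the tracking error.

\begin{lemma}\label{lem:avg}
Let $0\le\rho<1$, and let vectors $s_t,s^\star_t$, $t=0,\dots,N$, satisfy
$\|s_{t+1}-s^\star_t\|\le\rho\|s_t-s^\star_t\|$ for $t<N$. Put
$s^\star_{-1}:=s_0$. If $\psi$ is convex and nondecreasing on $[0,\infty)$ and
$\psi(0)=0$, then
\[
\sum_{t=0}^N\psi\big(\|s_t-s^\star_t\|\big)
\le\sum_{t=0}^N\psi\Big(\frac{\|s^\star_t-s^\star_{t-1}\|}{1-\rho}\Big).
\]
\end{lemma}
\begin{proof}
Call $a_t$ and $b_t$ the arguments of $\psi$ on the left and on the right, and
let $a_{-1}:=0$. The triangle inequality gives
$a_t\le\rho a_{t-1}+(1-\rho)b_t$. Therefore
\[
\psi(a_t)\le\rho\,\psi(a_{t-1})+(1-\rho)\,\psi(b_t).
\]
Summing over $t=0,\dots,N$ yields
$\sum\psi(a_t)\le\rho\sum\psi(a_t)+(1-\rho)\sum\psi(b_t)$, which is the claim.
\end{proof}

This is the classical use of Jensen's inequality behind Young's convolution
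inequality. We apply it with $\psi$ equal to the bound on the loss, and obtain
the main theorem.

\begin{theorem}\label{thm:dr}
Let Assumption \ref{ass:curv} hold, and set $\psi(s):=Ls+\beta s^2$ and
$K:=\kappa/(1-\delta^r)$. For all $r,T\ge1$ and all $\phi_0,\dots,\phi_T$, O-DR
satisfies
\begin{equation}\label{main}
\reg\le\sum_{t=1}^T\psi(\Dx)+\sum_{t=0}^{T-1}\psi(K\Dw).
\end{equation}
In particular, the bound of \cite[Theorem 1]{fos21},
\begin{equation}\label{fosson}
\reg\le\eta_0+\sum_{t=1}^T
\Big(\eta_1\Dz+\eta_2(\Dz)^2+\eta_3\Dx+\eta_4(\Dx)^2\Big),
\end{equation}
holds with $\eta_0=\psi(K\|\ws_0\|)$, $\eta_1=LK$, $\eta_2=2\beta K^2$,
$\eta_3=L(1+2K)$ and $\eta_4=\beta(1+8K^2)$.
\end{theorem}
\begin{proof}
By Proposition \ref{prop:contr},
$\|x_t-\xs_t\|\le\Dx+\kappa\|w_{t-1}-\ws_{t-1}\|$ for $t\ge1$. Since
$\frac12(a+b)^2\le a^2+b^2$, inequality \eqref{loss} gives
\[
f_t(x_t)-f_t(\xs_t)\le\psi(\Dx)+\psi\big(\kappa\|w_{t-1}-\ws_{t-1}\|\big).
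\]
Sum over $t=1,\dots,T$, and apply Lemma \ref{lem:avg} with $s_t=\kappa w_t$,
$s^\star_t=\kappa\ws_t$, $\rho=\delta^r$ and $N=T-1$. As $w_0=0$, this is
\eqref{main}. For $t\ge1$ we have $\Dw\le2\Dx+\Dz$, hence
$(\Dw)^2\le8(\Dx)^2+2(\Dz)^2$, and \eqref{fosson} follows.
\end{proof}

The constants do not depend on $T$, and any that vanishes may be replaced by a
positive number. The first sum in \eqref{main} pays for seeing $f_t$ one round
late. The second pays for stopping after $r$ iterations, and it decays
geometrically in $r$. If the $\phi_t$ are bounded, as in \cite{fos21}, then so
are $\xs_t$ and $\zs_t$ by \eqref{opt}. The squares in \eqref{fosson} are then
absorbed by the linear terms, so sublinear path lengths give sublinear regret.

\section{O-DISTA: Distributed online IST}\label{sec:dista}
We turn to the online version of the distributed iterative soft thresholding
(IST) of \cite{rfm15}. Consider an undirected graph on a node set $\V$ in which
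each neighborhood $\N_v$ has $d$ elements, $v$ included. Node $v$ holds
$x_v\in\R^n$, and $\overline x_v:=\frac1d\sum_{j\in\N_v}x_j$. We stack the $x_v$
in a vector $X\in\R^{n|\V|}$, so that $\|X\|$ is the Frobenius norm of
\cite{fos21}. Given $\tau>0$, the network cost is
\[
F_t(X):=\sum_{v\in\V}\Big[\tfrac12x_v^\top Q_{v,t}x_v+\phi_{v,t}^\top x_v
+\lambda\|x_v\|_1+\frac1{2d\tau}\sum_{j\in\N_v}\|\overline x_j-x_v\|^2\Big].
\]
O-DISTA \cite[Algorithm 5]{fos21} starts from $X_0=0$. It obtains $X_{t+1}$ from
$X_t$ by alternating two steps, each performed by all nodes:
\begin{equation}\label{dista}
c_v\gets\overline x_v,\qquad
x_v\gets\soft_{\lambda\tau/2}
\Big[\frac{x_v+\overline c_v-\tau Q_{v,t}x_v-\tau\phi_{v,t}}2\Big].
\end{equation}
Let $m\ge1$ be the number of such pairs of steps in a round. We keep the step
size condition $\theta_\tau<1$ of \cite[Lemma 3]{fos21}.

\begin{assumption}\label{ass:tau}
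The $Q_{v,t}$ are symmetric, and $\theta:=\sup_{v,t}\|I-\tau Q_{v,t}\|<1$.
\end{assumption}

Let $\Xs_t$ be the minimizer of $F_t$; its blocks need not coincide. We write
$\Delta_t:=\|\Xs_t-\Xs_{t-1}\|$, and the regret is now
$\reg:=\sum_{t=1}^T(F_t(X_t)-F_t(\Xs_t))$.

\section{Dynamic regret analysis for O-DISTA}\label{sec:dista_reg}
It suffices to recognize \eqref{dista} as ordinary soft thresholding on $F_t$.

\begin{proposition}\label{prop:dista}
Under Assumption \ref{ass:tau}, $F_t$ has the form \eqref{problem} in dimension
$n|\V|$, with a matrix $0\prec H_t\preceq\frac3\tau I$. Moreover,
\[
\|X_{t+1}-\Xs_t\|\le\rho\|X_t-\Xs_t\|,\qquad
\rho:=\Big(\frac{1+\theta}2\Big)^m .
\]
\end{proposition}
\begin{proof}
Define $W$ by $(WX)_v:=\overline x_v$. It is symmetric and nonnegative with unit
row sums, so $0\preceq W^2\preceq I$. Exchanging the sums and expanding the
squares,
\[
\frac1d\sum_{v\in\V}\sum_{j\in\N_v}\|\overline x_j-x_v\|^2
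=\sum_{j\in\V}\Big(\frac1d\sum_{v\in\N_j}\|x_v\|^2-\|\overline x_j\|^2\Big)
=X^\top(I-W^2)X .
\]
Let $D_t$ be block diagonal with blocks $Q_{v,t}$, and let $\Phi_t$ stack the
$\phi_{v,t}$. Then $F_t(X)=\frac12X^\top H_tX+\Phi_t^\top X+\lambda\|X\|_1$ with
$H_t:=D_t+(I-W^2)/\tau$. The bounds on $H_t$ follow from
$0\prec\tau D_t\preceq2I$.

Since $I-\frac\tau2H_t=\frac12(I-\tau D_t+W^2)$, the pair of steps \eqref{dista}
is the map
\[
P_t(X):=\soft_{\lambda\tau/2}\big[X-\tfrac\tau2(H_tX+\Phi_t)\big],
\]
and this map is $\frac{1+\theta}2$-Lipschitz. It fixes $\Xs_t$ by \eqref{opt},
and a round applies it $m$ times.
\end{proof}

\begin{theorem}\label{thm:dista}
Under Assumption \ref{ass:tau}, O-DISTA satisfies
\[
\reg\le\alpha_0+\alpha_1\sum_{t=1}^T\Delta_t+\alpha_2\sum_{t=1}^T\Delta_t^2,
\]
where $\alpha_1=\frac{2\lambda\sqrt{n|\V|}}{1-\rho}$,
$\alpha_2=\frac{3}{2\tau(1-\rho)^2}$ and
$\alpha_0=\alpha_1\|\Xs_0\|+\alpha_2\|\Xs_0\|^2$.
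\end{theorem}
\begin{proof}
By \eqref{loss} and Proposition \ref{prop:dista},
$F_t(X_t)-F_t(\Xs_t)\le\psi(\|X_t-\Xs_t\|)$, where now
$\psi(s):=2\lambda\sqrt{n|\V|}\,s+\frac3{2\tau}s^2$. Apply Lemma \ref{lem:avg}
with $s_t=X_t$, $s^\star_t=\Xs_t$ and $N=T$.
\end{proof}

In \cite[Theorem 2]{fos21} the last sum is printed without the square, although
the proof there produces it. The printed form also follows under
\cite[Assumption 3]{fos21}, which bounds the increments of $Q_{v,t}$ and
$\phi_{v,t}$, and bounds the minimizers unless the $Q_{v,t}$ are constant in
time. Indeed,
\[
\Delta_t=\|P_t(\Xs_t)-P_{t-1}(\Xs_{t-1})\|
\le\tfrac\tau2\big\|(D_t-D_{t-1})\Xs_t+\Phi_t-\Phi_{t-1}\big\|
+\tfrac{1+\theta}2\Delta_t .
\]
That assumption thus gives $\Delta_t\le B$ for a constant $B$, and then
$\Delta_t^2\le B\Delta_t$.

\section{Examples}\label{sec:ex}
Two scalar instances of O-DR can be solved exactly. In both,
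$|\phi_t|\le\lambda$, so that $\xs_t=0$, $\zs_t=\phi_t$ and $\ws_t=-\phi_t$. We
use that $R(w)=-w$ for $|w|\le\lambda$.

\subsection{A static cost}
Let $Q_t=\sigma=\beta<1$ and $\phi_t=\phi\in(0,\lambda/2]$. All inner iterates
satisfy $|w+\phi|\le\phi$, hence $|w|\le\lambda$, and Proposition
\ref{prop:contr} holds with equality. It follows that
$\sum_{t\ge1}|x_t|=K\phi$. Since $f_t(x)-f_t(0)\ge(\lambda-\phi)|x|$, we obtain
\[
(\lambda-\phi)K\phi\le\lim_{T\to\infty}\reg\le2\lambda K\phi+\sigma K^2\phi^2,
\]
where the upper bound is \eqref{main}. For every $r$ and every $\sigma<1$, the
ratio of the two bounds tends to $2$ as $\phi\to0$.

\subsection{An oscillating cost}
Let $r=1$, $Q_t=1$ and $\phi_t=(-1)^t\lambda$. Then $\delta=0$, so for $t\ge1$
\[
w_t=-\phi_{t-1},\qquad z_{t+1}=\phi_{t-1},\qquad
x_{t+1}=\tfrac12(\phi_{t-1}-\phi_t)=\phi_{t+1}.
\]
Each round $t\ge2$ has excess loss $\frac52\lambda^2$, while \eqref{main} allows
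$3\lambda^2$. The regret is linear although $\xs_t$ never moves, so the terms in
$\Dz$ cannot both be dropped from \eqref{fosson}.

This example also shows why $w$ is the right variable. The inequality
$\|z_{t+1}-\zs_t\|\le\delta^r\|z_t-\zs_t\|$ of \cite[Corollary 1]{fos21} reads
$2\lambda\le0$ here. It fails because the first update of $z$ in a round uses an
$x$ computed from the previous cost. Accordingly, the values of
$\eta_0,\eta_1,\eta_2$ computed in that proof vanish in this example and would
give $\reg\le0$. The statement \eqref{fosson} is true, with the constants of
Theorem \ref{thm:dr} in place of those values.

\section{Conclusions}\label{sec:concl}
Both regret theorems of \cite{fos21} follow from an elementary contraction and
one convexity step, applied to the bound on the loss. The linear and quadratic
path lengths appear together, with explicit constants and without boundedness of
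the minimizers. Lemma \ref{lem:avg} does not depend on the algorithm or on the
growth rate of the loss, so it can also be used for other contractive methods
with non-Lipschitz costs.

\begin{thebibliography}{99}

\bibitem{aja20}
A.~Ajalloeian, A.~Simonetto, and E.~Dall'Anese.
Inexact online proximal-gradient method for time-varying convex optimization.
arXiv:1910.02018, 2019.

\bibitem{bal26}
L.~Ballotta, G.~Joseph, W.~Abbas, S.~M. Fosson, C.~R. Murthy, M.~Nagahara,
A.~Olshevsky, K.~Poe, and R.~Vidal.
Sparsity in control problems: Recent trends and open challenges.
arXiv:2610.09787, 2026.

\bibitem{bas19}
N.~Bastianello, A.~Simonetto, and R.~Carli.
Prediction-correction splittings for nonsmooth time-varying optimization.
arXiv:1903.00298, 2019.

\bibitem{bau16}
H.~H. Bauschke and W.~M. Moursi.
On the order of the operators in the Douglas-Rachford algorithm.
{\em Optim. Lett.}, 10:447--455, 2016.

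\bibitem{dix19}
R.~Dixit, A.~S. Bedi, R.~Tripathi, and K.~Rajawat.
Online learning with inexact proximal online gradient descent algorithms.
{\em IEEE Trans. Signal Process.}, 67(5):1338--1352, 2019. arXiv:1806.00202.

\bibitem{fos18}
S.~M. Fosson.
Online optimization in dynamic environments: a regret analysis for sparse
problems. In {\em Proc. IEEE Conf. Decis. Control (CDC)}, 2018.

\bibitem{fos21}
S.~M. Fosson.
Centralized and distributed online learning for sparse time-varying
optimization. {\em IEEE Trans. Autom. Control}, 66(6):2542--2557, 2021.
arXiv:2001.11939.

\bibitem{gis17}
P.~Giselsson and S.~Boyd.
Linear convergence and metric selection for Douglas-Rachford splitting and ADMM.
{\em IEEE Trans. Autom. Control}, 62(2):532--544, 2017.

\bibitem{jak25}
F.~Jakob and A.~Iannelli.
Online convex optimization and integral quadratic constraints: An automated
approach to regret analysis. arXiv:2503.23600, 2025.

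\bibitem{lio79}
P.~L. Lions and B.~Mercier.
Splitting algorithms for the sum of two nonlinear operators.
{\em SIAM J. Numer. Anal.}, 16(6):964--979, 1979.

\bibitem{mok16}
A.~Mokhtari, S.~Shahrampour, A.~Jadbabaie, and A.~Ribeiro.
Online optimization in dynamic environments: Improved regret rates for strongly
convex problems. In {\em Proc. IEEE Conf. Decis. Control (CDC)}, 2016.

\bibitem{rfm15}
C.~Ravazzi, S.~M. Fosson, and E.~Magli.
Distributed iterative thresholding for $\ell_0$/$\ell_1$-regularized linear
inverse problems. {\em IEEE Trans. Inf. Theory}, 61(4):2081--2100, 2015.

\bibitem{sim17}
A.~Simonetto.
Time-varying convex optimization via time-varying averaged operators.
arXiv:1704.07338, 2017.

\end{thebibliography}
\end{document}
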